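\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\O}{\mathcal O}
\newcommand{\FB}{\mathrm{4B}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\lin}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Solving 4-Block Integer Programs Beyond Convexity:\\ A Trichotomy for All Presburger Side Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A 4-block integer linear program consists of $n$ small bricks that are coupled by $s$ global variables and $m$ global constraints. These programs were recently shown to be fixed-parameter tractable (FPT), by arguments that rest on convexity. We determine exactly which further, possibly non-convex, constraints the bricks can carry. For every finite set $\Gamma$ of relations definable in Presburger arithmetic, 4-block integer programming with side constraints from $\Gamma$ falls into one of three cases. It is FPT; or it is W[1]-hard but solvable in polynomial time with exponent $s+m+\O(1)$; or it is NP-hard for fixed block dimensions. In the middle case, the exponent cannot be lowered to $o(s)$ under the exponential time hypothesis. Two decidable geometric obstructions, \emph{jumps} and \emph{dents}, tell the cases apart. The FPT case goes beyond convexity, as it includes complementarity and semicontinuity constraints on the global variables. The polynomial case includes all-different constraints, forbidden values, piecewise linear responses to the global variables, and bilevel programs with any number of small followers. Restricted to the two classical special cases, the result says that jumps are the only obstruction to an FPT algorithm for $n$-fold programs, and dents are the only obstruction for 2-stage stochastic programs.
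\end{abstract}

\section{Introduction}

We ask which constraints, other than linear ones, can be placed in the bricks of a block-structured integer program without losing tractability. Our starting point is the \emph{4-block} integer linear program (ILP)
\begin{equation}\label{eq:4b}\tag{4B}
\begin{aligned}
\min\bigl\{c_0^\top x_0+\dots+c_n^\top x_n \bigm|\ & Ax_0+B_1x_1+\dots+B_nx_n=b_0,\\
& C_ix_0+D_ix_i\le b_i\ \ \forall i\in[n],\quad \underline x\le x\le\overline x,\quad x\in\Z^{s+nt}\bigr\}.
\end{aligned}
\end{equation}
It has $s$ global variables $x_0$ and $m$ global constraints. Each of its $n$ \emph{bricks} has $t$ local variables $x_i$ and $d$ local constraints. The entries of the $B_i$ and $D_i$ are bounded by $\Delta\ge1$ in absolute value. All other data, including $A$, the $C_i$ and the finite variable bounds, are arbitrary integers of at most $L$ bits.\footnote{A common block $B_1=\dots=B_n$ with large entries is covered too, by adding the $t$ global variables $x_1+\dots+x_n$; compare \cite[Proposition~9]{KLL}.} The cases $s=0$ and $m=0$ are known as \emph{$n$-fold} and \emph{2-stage stochastic} programs.

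Hemmecke, K\"oppe, and Weismantel~\cite{HKW} gave the first polynomial-time algorithm for 4-block ILPs with fixed blocks. The exponent of $n$ was later made quadratic in the block dimensions~\cite{CKXS,OPW}. Building on algorithms for the two special cases with large coefficients~\cite{CKLPP,ER}, Lassota and Ligthart~\cite{LL} lowered it to $s+\O(1)$. They cut the space of the global variables into regions on which all bricks behave affinely. Ligthart~\cite{Lig} then proved periodic convexity properties of value functions. With these, Jansen, Ohnesorge, and Wambsganz~\cite{JOW} and Kouteck\'y, Lassota, and Ligthart~\cite{KLL} independently showed that \eqref{eq:4b} is fixed-parameter tractable (FPT) in $d,m,s,t,\Delta$.

The role of convexity is raised in the last section of~\cite{LL}. A brick can express $y\ge\max\{0,b\}$, where $b$ is an affine function of $x_0$. Lassota and Ligthart sketch that asking for $y=\max\{0,b\}$ instead makes the problem W[1]-hard. This equation is nevertheless harmless for their algorithm, since it is linear on each region. In contrast, the constraint $y\in\{0,b\}$ expresses subset sum with one global constraint. So three different behaviours occur, and we want to locate the boundaries between them.

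To cover all constraints that can be built from linear ones by logical means, we consider \emph{Presburger relations}. These are the sets $R\subseteq\Z^p\times\Z^q$, with $p,q\ge0$, that are defined from linear inequalities by Boolean operations and quantifiers over $\Z$. We call the first argument the \emph{parameter} and $R_b=\{x:(b,x)\in R\}$ the \emph{fibre} over $b$. For a finite set $\Gamma$ of such relations, the problem $\FB(\Gamma)$ is \eqref{eq:4b} where each brick $i$ may also have up to $d$ \emph{side constraints}
\[
Ex_i\in R_{\ell(x_0)}.
\]
Each side constraint has its own relation $R\in\Gamma$, integer matrix $E$ with entries bounded by $\Delta$, and affine map $\ell\colon\Z^s\to\Z^p$ with $L$-bit coefficients. Thus the parameter plays the role of a right-hand side.

The corresponding question for linear programming was answered by Bodirsky, Jonsson, and von Oertzen~\cite{BJO}. Adding semilinear relations keeps feasibility polynomial if they are \emph{essentially convex}, and makes it NP-hard otherwise; see also~\cite{JT}. Over the integers the base problem is already NP-hard, so the question has to be asked for a tractable class of programs. We are not aware of an earlier classification of this kind for any block-structured class.

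\subsection{Contributions}

We determine the complexity of $\FB(\Gamma)$ for every $\Gamma$ in terms of two obstructions. The first says that one can leave a fibre, walk arbitrarily far in a fixed direction, and arrive within a fixed distance of the same fibre.

\begin{definition}\label{def:jump}
A relation $R$ has a \emph{jump} if there are $u,v\in\Z^q$ such that, for infinitely many $N\ge1$, there exist $b$ and $x$ with
\[
x\in R_b,\qquad x+v,\,x+2v,\,\dots,\,x+Nv\notin R_b,\qquad x+Nv+u\in R_b .
\]
\end{definition}

The second concerns the shape of $R$ at a large scale. Let $\pi$ be the projection onto the parameter coordinates. For $o\in\Z^{p+q}$ and $b\in\Z^p$, define the cones
\[
S_o=\{\xi\in\Q^{p+q}: o+N!\cdot\xi\in R\text{ for all large }N\},\qquad S(b)=\bigcup_{\pi(o)=b}S_o .
\]
A dent is a failure of convexity of these cones that has nonempty fibres on both sides.

\begin{definition}\label{def:dent}
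A relation $R$ has a \emph{dent} if there are $o\in\Z^{p+q}$, directions $\xi\in S_o$ and $\eta\in S(b)$ with $b=\pi(o)$, and a rational $\theta\in(0,1)$ such that the points $\xi_\tau=(1-\tau)\xi+\tau\eta$ satisfy the following:
\begin{itemize}
\item $\xi_\theta\notin S_o$; and
\item $\pi(\xi_\tau)\in\pi(S(b))$ for infinitely many $\tau\in(0,\theta)$ and for infinitely many $\tau\in(\theta,1)$.
\end{itemize}
\end{definition}

We say that $\Gamma$ has a jump or a dent if one of its relations does. A relation with a jump always has a dent (Proposition~\ref{prop:np}). The notation $\O_*$ hides a factor that is a computable function of $\Gamma,d,m,s,t,\Delta$.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite set of Presburger relations.
\begin{enumerate}
\item If $\Gamma$ has no dent, then $\FB(\Gamma)$ can be solved in time $\O_*((nL)^{\O(1)})$.
\item If $\Gamma$ has a dent but no jump, then $\FB(\Gamma)$ can be solved in time $\O_*(n^{s+m+\O(1)}\cdot L^{\O(1)})$. It is W[1]-hard parameterized by $s$, even for $m=0$ and fixed $d,t,\Delta$. Under the exponential time hypothesis (ETH), this restriction has no $f(s)\cdot(nL)^{o(s)}$ time algorithm for any computable $f$.
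\item If $\Gamma$ has a jump, then $\FB(\Gamma)$ is NP-hard, even for $s=0$, $m=1$ and fixed $d,t,\Delta$.
\end{enumerate}
Given formulas for the relations in $\Gamma$, it is decidable which case applies.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
FPT & Polynomial and W[1]-hard & NP-hard\\
\midrule
inequalities and congruences & $x=\max\{0,b\}$ & $x_2=\max\{0,x_1\}$\\
$b_1=0\ \vee\ b_2=0$ & $b_1\le0\ \vee\ b_2\le0$ & $x_1=0\ \vee\ x_2=0$\\
$b_1=0\ \vee\ b_1\ge b_2$ & $x\ne b$ & $x=0\ \vee\ x\ge b$\\
 & $x_1,\dots,x_q$ pairwise distinct & $x_1=0\Rightarrow x_2=0$\\
\bottomrule
\end{tabular}
\caption{Examples for Theorem~\ref{thm:main}. The letters $b$ stand for parameters, that is, affine functions of the global variables. The letters $x$ stand for local variables of one brick.}
\label{tab:examples}
\end{table}

Table~\ref{tab:examples} gives examples. Its first column shows that convexity is not necessary for fixed-parameter tractability. For every language in the second case, an exponent linear in the block dimensions, as in~\cite{LL}, is both attainable and optimal under the ETH. The two obstructions also classify the two special cases.

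\begin{theorem}\label{thm:special}
The $n$-fold case of $\FB(\Gamma)$ is FPT if $\Gamma$ has no jump, and NP-hard for fixed parameters otherwise. The 2-stage stochastic case is FPT if $\Gamma$ has no dent, and W[1]-hard otherwise.
\end{theorem}

As an application, consider bilevel integer programs, which are known to be polynomial when the total number of variables is fixed~\cite{KQR,SC}. We say that brick $i$ has a \emph{follower} if some of its variables must form an optimal solution of $\min\{e_i^\top y: D_i'y=\ell_i(x_0),\ y\ge0\text{ integral}\}$. Here $D_i'$ has at most $d$ rows and entries bounded by $\Delta$, while $e_i$ and $\ell_i$ are arbitrary.

\begin{corollary}\label{cor:bilevel}
A 4-block ILP in which every brick may have a follower can be solved in time $\O_*(n^{s+m+\O(1)}\cdot L^{\O(1)})$.
\end{corollary}

The main work is to turn the absence of an obstruction into structure. Without jumps, we prove that the difference of two solutions of a brick splits into short exchange steps, although the brick may have holes. This replaces the Graver basis. It yields proximity to the convexified relaxation that Cslovjecsek et al.~\cite{CEHRW} used for linear bricks, and we combine this proximity with the regions of~\cite{LL}. Without dents, we construct a linear relaxation that is exact on a polyhedron of parameters, outside of which only finitely many hyperplanes are feasible. The algorithm then calls the FPT algorithm of~\cite{JOW,KLL} and branches on a few hyperplanes.

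Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:alg} states the two structural lemmas and derives the algorithms. The lemmas are proved in Section~\ref{sec:structure} and the lower bounds in Section~\ref{sec:hard}.

\section{Preliminaries}\label{sec:prelim}

A \emph{constant} is a number bounded by a computable function of $\Gamma,d,m,s,t,\Delta$. A \emph{form} $\lambda$ is an affine function with integer coefficients, and $\bar\lambda$ is its linear part. We write $x\sqsubseteq y$ if $x_jy_j\ge0$ and $|x_j|\le|y_j|$ for all $j$. All convex geometry takes place over $\Q$.

A \emph{face} of a hyperplane arrangement is a maximal nonempty set of points that have the same position relative to every hyperplane. For $N$ hyperplanes in dimension $k$, the faces can be listed with $\O(N)^k$ arithmetic operations~\cite{EOS,ESS}.

\begin{lemma}\label{lem:cut}
If a nonempty closed convex set $P$ is a union of faces of an arrangement, then $P$ is an intersection of closed halfspaces bounded by hyperplanes of the arrangement.
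\end{lemma}
\begin{proof}
As a convex finite union of polyhedra, $P$ is a polyhedron. Its affine hull is that of a face, hence an intersection of hyperplanes of the arrangement. Each facet of $P$ contains a face of dimension $\dim P-1$. That face lies on a hyperplane of the arrangement that does not contain $P$, and this hyperplane defines the facet.
\end{proof}

ILPs with a constant number of variables are solved by Kannan's algorithm~\cite{Kan}. We also use two results on 4-block ILPs without side constraints.

\begin{theorem}[{\cite[Theorem~1.1]{JOW}, \cite[Theorem~2]{KLL}}]\label{thm:fpt-ilp}
Problem~\eqref{eq:4b} can be solved in time $\O_*((nL)^{\O(1)})$.
\end{theorem}

Ligthart~\cite[Observation~5 and Corollary~12]{Lig} gives a constant $N$ with the following property. If $Q$ is an $n$-fold matrix and $\delta$ is an integer vector with $Q\delta\equiv0\pmod{2N}$, then $\delta=\delta'+\delta''$ for integer vectors $\delta',\delta''\sqsubseteq\delta$ with $Q\delta'=Q\delta''$. Applying this to the difference of the local parts of two solutions, slack variables included, gives the next lemma.

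\begin{lemma}[\cite{Lig}]\label{lem:midpoint}
There is a constant $N$ such that the following holds. If the global parts of two solutions of \eqref{eq:4b} are congruent modulo $2N$, then their midpoint is the global part of a solution that costs at most the average of the two.
\end{lemma}

\paragraph{Presburger arithmetic.}
The first-order theory of $(\Z,+,\le,0,1)$ is decidable and has effective quantifier elimination once congruences are allowed~\cite[Section~3.1]{Mar}. So every Presburger set has a \emph{description} $(\Lambda,M)$. This is a finite set of forms, closed under negation, and a modulus, such that membership of $z$ depends only on $z\bmod M$ and the signs of $\lambda(z)$ for $\lambda\in\Lambda$. Every Presburger set is a finite union of translates of finitely generated integer cones~\cite{GS}. Applied to the graph of a Presburger partial function, this splits the domain into finitely many Presburger \emph{pieces} on which the function is affine. All of these objects are computable.

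To obtain uniform constants, we use the ordered group $\Z^*=\{\omega a+k:a\in\Q,\,k\in\Z\}$, ordered lexicographically, so that $\omega$ is infinitely large and divisible by every positive integer. It is a model of Presburger arithmetic. By quantifier elimination, the same sentences hold in $\Z$ and in $\Z^*$; we refer to this as \emph{transfer}. In particular, nonempty definable subsets of $\Z^*$ that are bounded below or above have a minimum or a maximum, respectively.

The formula for $R$ defines a relation $R^*$ over $\Z^*$ with the same description. We write a vector over $\Z^*$ as $z=\omega\hat z+z^\circ$, with $\hat z$ rational and $z^\circ$ integral. Then $z\equiv z^\circ\pmod M$ and $\lambda(z)=\omega\bar\lambda(\hat z)+\lambda(z^\circ)$. Comparing signs and residues shows that
\[
\xi\in S_o\iff\omega\xi+o\in R^* .
\]
We call the faces of the arrangement $\{\bar\lambda=0\}_{\lambda\in\Lambda}$ the \emph{cells}.

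\begin{lemma}\label{lem:basic}
Let $R$ have the description $(\Lambda,M)$.
\begin{enumerate}
\item Each $S_o$ is a union of cells. If $\xi\in S_o$, $w\in M\Z^{p+q}$, and every $\bar\lambda$ that vanishes at $\xi$ also vanishes at $w$, then $\xi\in S_{o+w}$.
\item For $b\in(\Z^*)^p$, the set $\{\hat x:x\in R^*_b\}$ is closed.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first statement, the points in question have equal signs and residues. For the second, let $\chi$ be in the closure. The $\ell_1$-distance from $\omega\chi$ to $R_b^*$ is attained at some $x$. It is less than $\varepsilon\omega$ for every rational $\varepsilon>0$, so $\hat x=\chi$.
\end{proof}

\section{Algorithms}\label{sec:alg}

\subsection{Languages without jumps}

We show that an optimal solution has a short description. There is a vector of prices for the global constraints such that all but $m$ bricks lie, up to a constant total deviation, at their cheapest point under these prices. Only $\O_*(n^m)$ price vectors behave differently. On each of $\O_*(n^s)$ regions, the cheapest points are affine in $x_0$. What remains is an integer program in $x_0$ and the $m$ exceptional bricks.

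Everything rests on the following lemma, which is proved in Section~\ref{sec:structure}. It says that, between two points of a fibre, holes occur only close to finitely many hyperplanes.

\begin{lemma}\label{lem:interval}
A relation $R$ with description $(\Lambda,M)$ has no jump if and only if there is a number $K\ge0$ with the following property. Let $x,z\in R_b$ and $y\equiv x\pmod M$. Suppose that for every $\lambda\in\Lambda$, either
\begin{itemize}
\item $\lambda(b,y)=\lambda(b,x)$; or
\item $\lambda(b,y)$ lies weakly between $\lambda(b,x)$ and $\lambda(b,z)$, and $|\lambda(b,y)|>K$.
\end{itemize}
Then $y\in R_b$.
\end{lemma}

The property is a Presburger formula in $K$, so a suitable $K$ can be computed. Let $\Gamma$ have no jump, and choose $K$ and $M$ that work for all its relations. Let $X_i(x_0)$ be the finite set of all $x_i$ that satisfy the bounds, local constraints and side constraints of brick $i$. Its \emph{associated forms} are the functions $x\mapsto\lambda(\ell(x_0),Ex)$ that arise from its side constraints. There are at most $h$ of them, for a constant $h$.

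Let $\mathcal A$ be the finite set consisting of all linear forms on $\Z^t$ with coefficients bounded by $\Delta$, and of all possible linear parts of associated forms. Write $w\preceq w'$ if $(a(w))_{a\in\mathcal A}\sqsubseteq(a(w'))_{a\in\mathcal A}$. If $w'$ is a sum of vectors $g\preceq w'$, then every partial sum is $\preceq w'$ as well.

For $X=X_i(x_0)$ and $x,z\in X$, an \emph{exchange} is an integer vector $g\preceq z-x$ with $x+g\in X$ and $z-g\in X$. If $g$ is an exchange, then so is $z-x-g$. The linear constraints hold at $x+g$ and $z-g$ whenever $g\preceq z-x$. Hence Lemma~\ref{lem:interval} gives the following test.
\begin{itemize}
\item[(E1)] A vector $w\in M\Z^t$ with $w\preceq z-x$ is an exchange if every associated form $\lambda$ with $\bar\lambda(w)\neq0$ has $|\lambda(x+w)|>K$ and $|\lambda(z-w)|>K$.
\end{itemize}
With $\kappa=2h(2K+1)$, this implies the following.
\begin{itemize}
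\item[(E2)] If $w\in M\Z^t$ and $Nw\preceq z-x$, then $kw$ is an exchange for all but at most $\kappa$ values $k\in[N]$.
\end{itemize}

\begin{lemma}\label{lem:decompose}
There is a constant $\gamma\ge1$ such that, for all $x,z\in X_i(x_0)$, the vector $z-x$ is a sum of nonzero exchanges of $\infty$-norm at most $\gamma$.
\end{lemma}
\begin{proof}
By Dickson's lemma, the set $\mathcal G$ of $\preceq$-minimal nonzero integer vectors is finite. Write $z-x=\sum_{g\in\mathcal G}N_gg$ with $N_g\in\Z_{\ge0}$, using only vectors $g\preceq z-x$. Call $g$ \emph{frequent} if $\lfloor N_g/M\rfloor\ge(2\kappa+2)^2+\kappa$, and set
\[
w=\sum_{g\text{ frequent}}\lfloor N_g/M\rfloor Mg,\qquad w_0=\sum_{g\text{ frequent}}Mg .
\]
We apply (E1) to $w-kw_0$ for $k\in\{0,\dots,\kappa\}$. If an associated form has $\bar\lambda(w_0)=0$, then $\bar\lambda$ vanishes on every frequent $g$, and so on $w-kw_0$. Each other form excludes at most $2(2K+1)$ values of $k$. Therefore $w-kw_0$ is an exchange for some $k$. Then $z-x-(w-kw_0)$ is an exchange too, and it has constant norm.

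It remains to split $w-kw_0$, which is a sum of terms $NMg$ with $N\ge(2\kappa+2)^2$. By (E2), there is $j\le2\kappa+1$ such that both $jMg$ and $(j+1)Mg$ are exchanges. Since $N\ge j^2$, the number $N$ is a nonnegative integer combination of $j$ and $j+1$.
\end{proof}

The next lemma follows by balancing, in the manner of~\cite[Lemma~11]{Lig}.

\begin{lemma}\label{lem:round}
Every point $\tilde x\in\conv X_i(x_0)$ is an average of points of $X_i(x_0)$ that lie within $\infty$-distance $\gamma$ of $\tilde x$.
\end{lemma}
\begin{proof}
Write $\tilde x$ as the average of $N$ points of $X_i(x_0)$. For this $N$, choose them with the least sum of squared Euclidean norms. Suppose that two of them, $x$ and $z$, differ by more than $\gamma$ in coordinate $j$. Lemma~\ref{lem:decompose} gives an exchange $g$ with $0<|g_j|\le\gamma$. Replacing $x,z$ by $x+g,z-g$ lowers the sum by $2g^\top(z-x-g)>0$, a contradiction.
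\end{proof}

Because of the holes, a sum of exchanges within one brick need not be an exchange. This is the difficulty in passing from one brick to many. Fix $x_0$ and let $\mathcal X=X_1(x_0)\times\dots\times X_n(x_0)$.

\begin{lemma}\label{lem:cycle}
There is a constant $\rho$ such that the following holds. If $x,z\in\mathcal X$ satisfy $\|\sum_iB_i(z_i-x_i)\|_\infty\le mt\Delta\gamma$ and $\|z-x\|_1>\rho$, then there is $w\ne0$ with $\sum_iB_iw_i=0$ and $x+w,\,z-w\in\mathcal X$.
\end{lemma}
\begin{proof}
Decompose each $z_i-x_i$ by Lemma~\ref{lem:decompose}. The \emph{kind} of a summand $g$ in brick $i$ is the pair $(B_i,g)$. Let $\mathcal T$ be the constant-size set of possible kinds $\tau=(B_\tau,g_\tau)$, and let $\nu_\tau$ count the summands of kind $\tau$. Then $\nu$ is a nonnegative integer solution of a system $\sum_\tau\nu_\tau B_\tau g_\tau=e$ whose dimensions and entries are constant. Such a solution is the sum of a solution of constant norm and of nonzero nonnegative integer kernel vectors of $1$-norm at most a constant $\gamma'$ (\cite{Pot}, \cite[Lemma~5.3]{CKLPP}).

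Put $\kappa'=\kappa|\mathcal T|+1$ and $Q=\kappa'M\gamma'$. If $\rho$ is large enough, one of these kernel vectors $\mu$ occurs at least $Q(Q+|\mathcal T|)$ times. Consider a kind $\tau$ with $\mu_\tau>0$. If some brick contains at least $Q$ summands of this kind, assign $\tau$ to one such brick. Otherwise $\tau$ stays unassigned, and it occurs in at least $Q+|\mathcal T|$ different bricks.

For a brick $i$ with assigned kinds, let $v_i=M\sum_\tau\mu_\tau g_\tau$, summed over these kinds. Then $\kappa'v_i\preceq z_i-x_i$. There are at most $|\mathcal T|$ such bricks. So by (E2) there is one $k\in[\kappa']$ for which all $kv_i$ are exchanges, and we set $w_i=kv_i$.

For each unassigned $\tau$ with $\mu_\tau>0$, choose $kM\mu_\tau$ bricks that contain it, and set $w_i=g_\tau$ in them. At most $Q$ bricks are needed in total. Hence they can be chosen distinct from each other and from the bricks with assigned kinds. Set $w_i=0$ elsewhere. Every $w_i$ is an exchange, $w\neq0$, and $\sum_iB_iw_i=kM\sum_\tau\mu_\tau B_\tau g_\tau=0$.
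\end{proof}

\begin{proposition}\label{prop:xp}
If $\Gamma$ has no jump, then $\FB(\Gamma)$ can be solved in time $\O_*(n^{s+m+\O(1)}\cdot L^{\O(1)})$. For $s=0$, it can be solved in time $\O_*((nL)^{\O(1)})$.
\end{proposition}
\begin{proof}
We first perturb the objective. Let $\Theta$ be an integer larger than both $\|\overline x-\underline x\|_\infty$ and $m!\,(t\Delta\gamma)^m\gamma$. Replace $c$ by $\Theta^{s+nt}c+(1,\Theta,\dots,\Theta^{s+nt-1})$. An optimum for the new objective is optimal for the old one. Moreover, $c^\top w\ne0$ now holds for every integer vector $w$ with $0<\|w\|_\infty<\Theta$.

For a price vector $y\in\Q^m$, the \emph{reduced cost} of brick $i$ is $c_i-B_i^\top y$. A \emph{step} is a nonzero $g\in\Z^t$ with $\|g\|_\infty\le\gamma$. Brick $i$ is \emph{tied} if some step has reduced cost zero. Let $I_i$ be the set of steps of negative reduced cost. For a set $I$ of steps, a point $z\in X$ is \emph{$I$-optimal} if $z+g\notin X$ for all $g\in I$.

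\begin{claim}\label{cl:tied}
For every $y$, at most $m$ bricks are tied. If brick $i$ is not tied and $X_i(x_0)\neq\emptyset$, then $X_i(x_0)$ has exactly one $I_i$-optimal point $z_i$, and $z_i$ is the unique minimizer of the reduced cost.
\end{claim}
\begin{proof}
Suppose that $m+1$ bricks have steps $g_i$ of reduced cost zero. By Cramer's rule, $\sum_i\mu_iB_ig_i=0$ for a nonzero integer vector $\mu$ with $\|\mu\|_\infty\le m!\,(t\Delta\gamma)^m$. Then $\sum_i\mu_ic_i^\top g_i=0$, which the perturbation excludes.

A minimizer of the reduced cost is $I_i$-optimal. Conversely, let $z_i$ be $I_i$-optimal. By Lemma~\ref{lem:decompose}, any other point differs from $z_i$ by a sum of steps $g$ with $z_i+g\in X_i(x_0)$. Each of these has positive reduced cost.
\end{proof}

Let $x_0$ be the global part of an optimal solution and $x$ its local part. Consider the linear program
\begin{equation}\label{eq:lp}
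\min\Bigl\{\sum_{i\in[n]}c_i^\top\tilde x_i\Bigm|\sum_{i\in[n]}B_i\tilde x_i=b_0-Ax_0,\ \ \tilde x_i\in\conv X_i(x_0)\ \forall i\in[n]\Bigr\}.
\end{equation}

\begin{claim}\label{cl:prox}
If $y$ is an optimal dual vector for the equations of \eqref{eq:lp}, then $\sum_{i\text{ not tied}}\|x_i-z_i\|_1\le\rho$.
\end{claim}
\begin{proof}
Let $\tilde x$ be optimal for \eqref{eq:lp}. By duality, each $\tilde x_i$ minimizes the reduced cost over $\conv X_i(x_0)$. So $\tilde x_i=z_i$ if brick $i$ is not tied. For a tied brick, Lemma~\ref{lem:round} gives a minimizer $z_i\in X_i(x_0)$ within distance $\gamma$ of $\tilde x_i$. Hence $\|\sum_iB_i(z_i-x_i)\|_\infty\le mt\Delta\gamma$.

Suppose that $\|z-x\|_1>\rho$, and take $w$ from Lemma~\ref{lem:cycle}. As $x+w$ is feasible, optimality and the perturbation give $\sum_ic_i^\top w_i>0$. Since $\sum_iB_iw_i=0$, the point $z-w\in\mathcal X$ has smaller total reduced cost than $z$. This is a contradiction.
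\end{proof}

We now remove the dependence on $x_0$, by guessing a residue and lifting hyperplanes as in~\cite{LL}. Let $\beta_i(x_0)$ list $b_i-C_ix_0$, the bounds of brick $i$, and the parameters of its side constraints. The map $\beta_i$ is affine, and $X_i(x_0)=Y_{\beta_i(x_0)}$ for one of a constant number of Presburger relations $Y$. For each such $Y$ and each set $I$ of steps, let $z^I(\beta)$ be the $I$-optimal point of $Y_\beta$ if there is exactly one, and undefined otherwise. This is a Presburger partial function. Take a common description of the pieces of all $z^I$ and of all sets
\[
\{\beta: z^I(\beta)\text{ is defined and }z^I(\beta)+u\in Y_\beta\},\qquad u\in\Z^t,\ \|u\|_1\le\rho .
\]
Composing its forms with the maps $\beta_i$ gives $\O_*(n)$ hyperplanes in $\Q^s$. A \emph{region} is the intersection of a face of their arrangement with a residue class modulo the common modulus. There are $\O_*(n^s)$ regions. On each of them, $z^I(\beta_i(x_0))$ is either undefined or a single affine function of $x_0$, and the set of feasible deviations $u$ does not change. Both can be read off at one point of the region.

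The tied bricks and the sets $I_i$ depend only on the face that contains $y$ in the arrangement of the $\O_*(n)$ hyperplanes $(c_i-B_i^\top y)^\top g=0$. The algorithm tries all $\O_*(n^{s+m})$ pairs of such a face and a nonempty region. It discards a pair if $z_i(x_0):=z^{I_i}(\beta_i(x_0))$ is undefined for a brick that is not tied. Otherwise it does the following for each $e\in\Z^m$ with $\|e\|_\infty\le\Delta\rho$.
\begin{enumerate}
\item For the bricks that are not tied, find feasible deviations $u_i$ with $\sum_i\|u_i\|_1\le\rho$ and $\sum_iB_iu_i=e$ that minimize $\sum_ic_i^\top u_i$, if any exist. This is a dynamic program over the bricks with a constant number of states.
\item Substitute $x_i=z_i(x_0)+u_i$ for these bricks, and optimize over $x_0$ in the region and over the tied bricks. The constraints of a tied brick form a constant-size disjunction of systems of inequalities and congruences. So this step consists of a constant number of ILPs, each with a constant number of variables.
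\end{enumerate}
Every solution found is feasible. By Claims~\ref{cl:tied} and~\ref{cl:prox}, the best one is optimal.

Finally, let $s=0$. Then there is a single region, and we can compute $y$ instead of guessing it. Each vertex of $\conv X_i$ minimizes a linear function that is nonzero on all steps. As in Claim~\ref{cl:tied}, it therefore equals $z^I(\beta_i)$ for some $I$. So we can write \eqref{eq:lp} with $\O_*(n)$ convex multipliers and solve it and its dual in polynomial time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bilevel}]
A feasible point $y$ of a follower is optimal if and only if no element $g$ of the Graver basis of $D_i'$ has $e_i^\top g<0$ and $y+g\ge0$. So optimality is one of a constant number of Presburger relations $R$, with the right-hand side as the parameter. Suppose that $R$ has a jump $(u,v)$. Then $D_i'(Nv+u)=0$ for infinitely many $N$, so $D_i'v=0$. For large $N$, the optimal points $x$ and $z=x+Nv+u$ satisfy $v\sqsubseteq z-x$. Thus $x+v$ and $z-v$ are feasible, and their costs add up to twice the optimum. So $x+v$ is optimal, a contradiction. Now apply Proposition~\ref{prop:xp}.
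\end{proof}

\subsection{Languages without dents}

Here we relax each side constraint to linear constraints that are exact on a polyhedron of parameters, and solve the relaxation subject to all these polyhedra. A constant number of their inequalities already determine the optimum. A better solution has to violate one of them, and this forces $x_0$ onto one of a constant number of hyperplanes.

A set is \emph{representable} if it equals $F+(W\cap M'\Z^{p+q})$ for a finite set $F\subseteq\Z^{p+q}$, a rational polyhedral cone $W$ and an integer $M'\ge1$. Following Jeroslow and Lowe~\cite{JL}, membership of $z$ is expressed by the linear system
\begin{equation}\label{eq:rep}
z=\sum_{f\in F}\varepsilon_ff+M'w,\qquad\sum_{f\in F}\varepsilon_f=1,\qquad\varepsilon\in\{0,1\}^F,\quad w\in W\cap\Z^{p+q}.
\end{equation}
For an affine hyperplane $H\subseteq\Q^p$ that contains an integer point, fix an affine bijection $\iota\colon\Z^{p-1}\to H\cap\Z^p$, and let $R^H=\{(b,x):(\iota(b),x)\in R\}$. The inverse of $\iota$ extends to an integral affine map on $\Z^p$. The next lemma is also proved in Section~\ref{sec:structure}.

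\begin{lemma}\label{lem:relax}
A relation $R$ has no dent if and only if there are a modulus $M$, a finite set $\mathcal H$ of hyperplanes in $\Q^p$, and for every residue $r\in\{0,\dots,M-1\}^p$ a rational polyhedron $G^r\subseteq\Q^p$ and a representable set $R^r$, such that the following hold.
\begin{enumerate}
\item[(a)] If $b\equiv r\pmod M$, then $R_b\subseteq R^r_b$, with equality when $b\in G^r$.
\item[(b)] If $b\equiv r\pmod M$ and $R_b\ne\emptyset$, then $b\in G^r$ or $b\in H$ for some $H\in\mathcal H$.
\item[(c)] For every $H\in\mathcal H$, the relation $R^H$ has no dent.
\end{enumerate}
\end{lemma}

Conditions (a) and (b) are Presburger sentences, and (c) holds for all $H$ when $R$ has no dent. So these data can be found by exhaustive search. For example, for $b_1=0\vee b_1\ge b_2$ one can take $M=1$, $G^0=\{b_1\ge b_2\}$, $R^0=\Z^2$ and the single hyperplane $b_1=0$.

\begin{proposition}\label{prop:fpt}
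If $\Gamma$ has no dent, then $\FB(\Gamma)$ can be solved in time $\O_*((nL)^{\O(1)})$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:relax} to every relation of $\Gamma$, and recursively to the relations $R^H$ with $H\in\mathcal H$. This stops because $p$ decreases. Let $M$ be a common multiple of all moduli.

The algorithm is recursive. A call receives an instance in which $x_0$ is restricted to a nonempty affine subspace $V$, initially $\Q^s$. As long as some side constraint has $\ell(V)\subseteq H$ for one of the hyperplanes $H$ of its relation $R$, we replace $R$ by $R^H$ and $\ell$ by $\iota^{-1}\circ\ell$. This does not change the instance on $V$. We then treat each residue of $x_0$ modulo $M$ as follows.

The residue of $x_0$ fixes the residue $r$ of every parameter $\ell(x_0)$. Let $\mathcal I$ be the program in which $x_0$ is restricted to $V$ and to its residue class, and every relation $R$ is replaced by $R^r$. By \eqref{eq:rep}, it is a 4-block ILP with constant parameters. Here the constraints on $x_0$ alone are placed in extra bricks, and bounds on the new variables follow from the given bounds.

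Let $\mathcal C$ be the set of all linear inequalities on $x_0$ that make up the conditions $\ell(x_0)\in G^r$. For $\mathcal C'\subseteq\mathcal C$, let $\mathrm{val}(\mathcal C')$ be the optimum of $\mathcal I$ subject to $\mathcal C'$, or $\infty$ if there is no solution. It can be computed by Theorem~\ref{thm:fpt-ilp}.
\begin{enumerate}
\item If $\mathrm{val}(\mathcal C)<\infty$, record a solution of this cost. By (a), it satisfies all side constraints.
\item Delete inequalities one at a time to find an inclusion-minimal $\mathcal C'$ with $\mathrm{val}(\mathcal C')=\mathrm{val}(\mathcal C)$.
\item For each side constraint that contributes to $\mathcal C'$ and each of its hyperplanes $H$, recurse on $V\cap\ell^{-1}(H)$ if this set is nonempty. The recursive call keeps the unrelaxed side constraints.
\end{enumerate}
For correctness, take an optimal solution with $x_0\in V$ and consider its residue. By (a), the solution is feasible for $\mathcal I$. If its cost is at least $\mathrm{val}(\mathcal C)$, then step~1 records an optimal solution. Otherwise $x_0$ violates an inequality of $\mathcal C'$. By (b), it then lies in one of the subspaces of step~3.

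\begin{claim}\label{cl:helly}
We have $|\mathcal C'|\le(2N)^s$, where $N$ is the constant of Lemma~\ref{lem:midpoint} for $\mathcal I$.
\end{claim}
\begin{proof}
We follow the proof of Doignon's theorem by Bell and Scarf~\cite{Doi,Bel,Sca}. Let $Z$ be the finite set of global parts of the solutions of $\mathcal I$ that cost less than $\mathrm{val}(\mathcal C)$. Write the inequalities of $\mathcal C'$ as $a_j^\top x_0\le\alpha_j$ with integer data. No point of $Z$ satisfies all of them. By minimality, for each $j$ some point of $Z$ satisfies all but the $j$-th.

Increase the numbers $\alpha_j$ in unit steps for as long as no point of $Z$ satisfies all inequalities. This process ends. At the end, each $j$ has a point $z^j\in Z$ with $a_j^\top z^j=\alpha_j+1$ that satisfies all other inequalities. Suppose that $z^j\equiv z^{k}\pmod{2N}$ for some $j\ne k$. Their midpoint lies in $Z$ by Lemma~\ref{lem:midpoint}. It is integral and exceeds each right-hand side by at most $\frac12$, so it satisfies all inequalities. This is a contradiction.
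\end{proof}

Thus each call makes a constant number of recursive calls. Since $\ell(V)\not\subseteq H$, each of them lowers $\dim V$. So the recursion tree has constant size. Each node solves $\O_*(n)$ programs with numbers of $\O_*(L)$ bits.
\end{proof}

\section{The Structure of Relations Without Jumps or Dents}\label{sec:structure}

This section proves Lemmas~\ref{lem:interval} and~\ref{lem:relax}. Both proofs need a constant $K$ with some Presburger property. By transfer, it suffices to verify that property in $\Z^*$ for $K=\omega$. There, a vector $z$ separates into a large-scale position $\hat z$ and an offset $z^\circ$. We use convex geometry on the positions while keeping the offsets fixed.

\subsection{Relations without jumps}

\begin{lemma}\label{lem:segment}
Let $R$ have no jump, and let $x,z\in R_b^*$ for some $b\in(\Z^*)^p$. Then $x+\omega\theta(\hat z-\hat x)\in R_b^*$ for all but finitely many rational $\theta\in[0,1]$.
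\end{lemma}
\begin{proof}
Let $(\Lambda,M)$ be a description of $R$. We may assume $\hat z\ne\hat x$. Then $z=x+Nv+u$ with $v\in M\Z^q$, $u\in\Z^q$ and $N$ a positive rational multiple of $\omega$. For each form with $\bar\lambda(0,v)\ne0$, the value $\lambda(b,x+\theta Nv)$ is finite for at most one $\theta$. Let $\theta\in(0,1)$ be none of these values, and suppose that $x+\theta Nv\notin R_b^*$. For a small rational $\varepsilon>0$, all points $x+kv$ with $k\in\Z^*$ and $|k-\theta N|\le\varepsilon N$ have the same signs and residue. So none of them lies in $R^*_b$.

Let $k_0$ be the largest $k\in[0,\theta N]$ with $x+kv\in R_b^*$. Let $k_1$ be the largest $k\le N$ such that none of $x+(k_0+1)v,\dots,x+kv$ lies in $R_b^*$. Then $k_1-k_0$ is infinite. Moreover, $x+k_1v+u'\in R_b^*$, where $u'=v$ if $k_1<N$ and $u'=u$ otherwise. So, for every finite bound, the configuration of Definition~\ref{def:jump} for $(u',v)$ exists in $\Z^*$ with length above that bound. By transfer, $R$ has a jump, a contradiction.
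\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interval}]
Let $R$ have no jump. We verify the property in $\Z^*$ for $K=\omega$. The set $P=\{\hat x':x'\in R_b^*\}$ is a union of faces of the arrangement $\{\bar\lambda(\hat b,\cdot)=0\}_{\lambda\in\Lambda}$. It is closed by Lemma~\ref{lem:basic}, and hence convex by Lemma~\ref{lem:segment}. Each value $\bar\lambda(\hat b,\hat y)$ lies between $\bar\lambda(\hat b,\hat x)$ and $\bar\lambda(\hat b,\hat z)$. So $\hat y\in P$ by Lemma~\ref{lem:cut}.

Apply Lemma~\ref{lem:segment} to $x$ and a point of $R_b^*$ at position $\hat y$. It shows that $y'=x+\omega\theta(\hat y-\hat x)$ lies in $R_b^*$ for values of $\theta$ arbitrarily close to $1$. If $\lambda(b,y)=\lambda(b,x)$, then $\lambda(b,y')$ has this value too. For every other form, $\lambda(b,y)$ is infinite, so $\lambda(b,y')$ has the same sign when $\theta$ is close to $1$. As $y'\equiv x\equiv y\pmod M$, we get $y\in R_b^*$.

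Conversely, suppose that $K$ exists and that $(u,v)$ is a jump. Take a configuration with $N$ large, and put $z=x+Nv+u$. Consider $y=x+kMv$ for $1\le k\le|\Lambda|(2K+1)+1$. A form with $\bar\lambda(0,v)=0$ has the same value at $x$ and $y$. For each other form, the value at $y$ lies between those at $x$ and $z$, and it has absolute value at most $K$ for at most $2K+1$ choices of $k$. So some such $y$ lies in $R_b$, a contradiction.
\end{proof}

\subsection{Relations without dents}

For each residue class, we first find one convex cone $P$ that describes $R$ over generic parameters. We then keep only those inequalities of $P$ that are tight somewhere over the interior of $\pi(P)$. The resulting larger cone $W$ also contains the non-generic parts of $R$, and it is the cone of the relaxation.

\begin{proof}[Proof of Lemma~\ref{lem:relax}]
The dents of $R^H$ correspond to the dents of $R$ for which $b\in H$ and both $\pi(\xi)$ and $\pi(\eta)$ are parallel to $H$. We use this in both directions.

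\medskip\noindent\emph{Construction.}
Let $R$ have no dent, so that (c) holds for every $H$. Let $(\Lambda,M_0)$ be a description of $R$. Call a cell $\sigma$ \emph{dominant} if $\pi(\lin\sigma)=\Q^p$. Choose a multiple $M$ of $M_0$ with
\[
M\Z^p\subseteq\pi(\lin\sigma\cap M_0\Z^{p+q})\quad\text{for every dominant cell }\sigma .
\]
Choose a finite set $\mathcal L$ of nonzero linear forms on $\Q^p$ such that, for every other cell $\sigma$, one of them vanishes on $\pi(\sigma)$. A point $\xi$ is \emph{generic} if no form of $\mathcal L$ vanishes at $\pi(\xi)$. Generic points lie in dominant cells and are dense in each of them.

Fix $r$. In this part of the proof, $b$ and $o$ range over integer vectors with $b\equiv r$ and $\pi(o)\equiv r\pmod M$. Let $U$ be the union of the dominant cells that are contained in some $S_o$. By Lemma~\ref{lem:basic} and the choice of $M$,
\begin{equation}\label{eq:U}
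U\subseteq S(b)\text{ for every }b,\quad\text{and every generic point of }S(b)\text{ lies in }U .
\end{equation}
Suppose that $U=\emptyset$. Then for each $z\in R^*$ with $\pi(z)\equiv r$, some form of $\mathcal L$ is finite at $\pi(z)$. By transfer, finitely many hyperplanes contain all $b$ with $R_b\ne\emptyset$. We take $G^r=\emptyset$ and $R^r=\Z^{p+q}$.

From now on, let $U\ne\emptyset$. Let $P$ be the closure of $U$, let $\Pi$ be the interior of $\pi(P)$, and let $P_\Pi=P\cap\pi^{-1}(\Pi)$. The set $\pi(U)$ is open, so it lies in $\Pi$.

\begin{claim}\label{cl:P}
The set $P$ is a polyhedral cone, and $P_\Pi\subseteq S(b)$ for every $b$.
\end{claim}
\begin{proof}
Let $\xi,\eta\in U$. Near both ends, the segment $[\xi,\eta]$ projects into $\pi(U)\subseteq\pi(S(b))$. As there is no dent, $[\xi,\eta]\subseteq S(b)$. If $\xi$ is generic, then so are all but finitely many points of the segment, and these lie in $U$ by \eqref{eq:U}. Hence $P$ is convex, and it is polyhedral by Lemma~\ref{lem:cut}.

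The set $P\setminus U$ has smaller dimension than $P$. So every point of $\relint P$ is the midpoint of two points of $U$, and therefore lies in $S(b)$. Since $\pi(\relint P)=\Pi$, every $\xi\in P_\Pi$ is a limit of points of $\relint P$ with the same projection as $\xi$. The second part of Lemma~\ref{lem:basic}, for the parameter $\omega\pi(\xi)+b$, gives $\xi\in S(b)$.
\end{proof}

In particular, the open set $\Pi$ lies in $\pi(S(b))$. The absence of dents therefore gives the implication
\begin{equation}\label{eq:nodent}
\xi\in S_o,\ \ \eta\in P_\Pi,\ \ 0<\theta<1,\ \ \zeta=(1-\theta)\xi+\theta\eta,\ \ \pi(\zeta)\in\Pi\quad\Longrightarrow\quad\zeta\in S_o .
\end{equation}
Let $J$ be the set of all $\lambda\in\Lambda$ such that $\bar\lambda$ is nonnegative on $P$ and vanishes at some point of $P_\Pi$. Define $W=\{\xi:\bar\lambda(\xi)\ge0\ \forall\lambda\in J\}$.

\begin{claim}\label{cl:W}
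We have $W\cap\pi^{-1}(\Pi)=P_\Pi$, and $S_o\subseteq W$ for every $o$.
\end{claim}
\begin{proof}
Clearly $P\subseteq W$. Let $\zeta\notin P$ with $\pi(\zeta)\in\Pi$. A segment from a point of $P_\Pi$ to $\zeta$ leaves $P$ at a point of $P_\Pi$. By Lemma~\ref{lem:cut}, some $\bar\lambda$ is nonnegative on $P$, zero at that point, and negative at $\zeta$. So $\zeta\notin W$.

Now suppose that $\xi\in S_o$ has $\bar\lambda(\xi)<0$ for some $\lambda\in J$. Take $\eta\in P_\Pi$ with $\bar\lambda(\eta)=0$. For $\theta<1$ close to $1$, the point $\zeta=(1-\theta)\xi+\theta\eta$ has $\pi(\zeta)\in\Pi$ and $\bar\lambda(\zeta)<0$. Move $\eta$ slightly into a dominant cell of $U$, so that both properties persist and $\zeta$ becomes generic. Then $\zeta\in S_o$ by \eqref{eq:nodent}, and so $\zeta\in U\subseteq P$ by \eqref{eq:U}. This contradicts $\bar\lambda(\zeta)<0$.
\end{proof}

\begin{claim}\label{cl:face}
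If $S_o$ meets a face $\Phi$ of the cone $W$, then $S_o$ contains $\relint\Phi\cap\pi^{-1}(\Pi)$.
\end{claim}
\begin{proof}
Let $\xi\in S_o\cap\Phi$ and $\zeta\in\relint\Phi\cap\pi^{-1}(\Pi)$. For small $\varepsilon>0$, the point $\eta=\zeta+\varepsilon(\zeta-\xi)$ lies in $\Phi\cap\pi^{-1}(\Pi)$, hence in $P_\Pi$ by Claim~\ref{cl:W}. Now apply \eqref{eq:nodent}.
\end{proof}

Write $\Pi=\{\beta:\mu(\beta)>0\ \forall\mu\in\mathcal F\}$ for a finite set $\mathcal F$ of nonzero linear forms. Given $K$, put $G=\{\beta:\mu(\beta)\ge K\ \forall\mu\in\mathcal F\}$. Write $z\to z'$ if $z'\equiv z\pmod M$ and every $\lambda\in J$ has $\lambda(z')=\lambda(z)$ or $\lambda(z')\ge K$.

\begin{claim}\label{cl:K}
There is an integer $K\ge1$ such that every $z\in R$ with $\pi(z)\equiv r\pmod M$ satisfies the following.
\begin{enumerate}
\item $\lambda(z)\ge-K$ for all $\lambda\in J$.
\item $\pi(z)\in G$, or $|\mu(\pi(z))|\le K$ for some $\mu\in\mathcal L\cup\mathcal F$.
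\item If $z\to z'$ and $\pi(z')\in G$, then $z'\in R$.
\end{enumerate}
\end{claim}
\begin{proof}
We work in $\Z^*$ with $K=\omega$, and write $o=z^\circ$. The first statement holds because $\hat z\in S_o\subseteq W$. For the second, suppose that $|\mu(\pi(z))|>K$ for all these $\mu$. Then $\hat z$ is generic, so $\hat z\in U$ and $\pi(\hat z)\in\Pi$. Each $\mu\in\mathcal F$ is therefore positive at $\pi(z)$, and so larger than $K$.

For the third statement, write $z'=\omega\zeta+o'$. Then $\zeta\in W$, $\pi(\zeta)\in\Pi$ and $o'\equiv o\pmod M$. Let $\Phi$ be the face of $W$ with $\zeta\in\relint\Phi$. Its span is the common kernel of those $\bar\lambda$, $\lambda\in J$, that vanish at $\zeta$. For each such form, $\lambda(z')$ is finite, so $\lambda(z')=\lambda(z)$. It follows that $\hat z\in\Phi$ and $o'-o\in\lin\Phi$.

By Claim~\ref{cl:face}, $S_o$ contains $\relint\Phi\cap\pi^{-1}(\Pi)$, which is a nonempty open subset of $\lin\Phi$. Choose $\xi$ in this set so that every $\bar\lambda$, $\lambda\in\Lambda$, that vanishes at $\xi$ vanishes on all of $\lin\Phi$. Lemma~\ref{lem:basic} gives $\xi\in S_{o'}$. Claim~\ref{cl:face}, now applied to $o'$, gives $\zeta\in S_{o'}$. This means that $z'\in R^*$.
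\end{proof}

Fix this $K$ and let $G^r=G$. Put into $\mathcal H$ every hyperplane $\mu=k$ that contains an integer point, for $\mu\in\mathcal L\cup\mathcal F$ and integers $|k|\le K$. Define
\[
R^r=\{z':z\to z'\text{ for some }z\in R\text{ with }\pi(z)\equiv r\!\!\pmod M\}.
\]
Since $z\to z$, Claim~\ref{cl:K} gives (a) and (b).

It remains to show that $R^r$ is representable. Let $M'=2KM$. Every $\lambda\in J$ is at least $-K$ on $R^r$. On $W\cap M'\Z^{p+q}$, each value of $\bar\lambda$ is zero or at least $2K$. So $R^r$ is closed under adding elements of $W\cap M'\Z^{p+q}$. By Dickson's lemma, within each residue class modulo $M'$, the vectors $(\lambda(z))_{\lambda\in J}$ with $z\in R^r$ have finitely many minimal elements. Let $F$ contain one point for each of them. Then $R^r=F+(W\cap M'\Z^{p+q})$.

\medskip\noindent\emph{Converse.}
Suppose that (a)--(c) hold and that $R$ has a dent as in Definition~\ref{def:dent}. Let $r=b\bmod M$, and let $N$ range over large factorials. By (c), no $H\in\mathcal H$ contains $b+\lin\{\pi(\xi),\pi(\eta)\}$. So for all but finitely many $\tau$, the points $b+N\pi(\xi_\tau)$ eventually avoid all these hyperplanes. By (b), there are $\tau<\theta<\tau'$ such that $b+N\pi(\xi_\tau)$ and $b+N\pi(\xi_{\tau'})$ lie in $G^r$. By convexity, so does $b+N\pi(\xi_\theta)$.

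Write $R^r=F+(W\cap M'\Z^{p+q})$. By (a), we have $S(b)\subseteq W$ and $o+N(1-\theta)\xi\in R^r$. Adding $N\theta\eta$ shows that $o+N\xi_\theta\in R^r$. By (a) again, this point lies in $R$. Thus $\xi_\theta\in S_o$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:decide}
It is decidable whether a Presburger relation has a jump, and whether it has a dent.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:interval} expresses the absence of jumps by a Presburger sentence. For dents, we run two searches in parallel. The first enumerates candidates $(o,\xi,\eta,\theta)$. These can be checked, because the cells that make up $S_o$ and $S(b)$ are computable. The second enumerates the data of Lemma~\ref{lem:relax} for $R$ and, recursively, for the relations $R^H$, and checks (a) and (b) for each of them. Exactly one search succeeds.
\end{proof}

\section{Hardness}\label{sec:hard}

We now show that every jump and every dent can be exploited. In this section the relation $R$ is fixed, and so are $d$, $t$ and $\Delta$.

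\begin{proposition}\label{prop:np}
If $R$ has a jump, then $R$ has a dent, and $\FB(\{R\})$ is NP-hard for $s=0$, $m=1$ and fixed $d,t,\Delta$.
\end{proposition}
\begin{proof}
Let $(u,v)$ be a jump. The triples $(N,b,x)$ that satisfy the conditions of Definition~\ref{def:jump} form a Presburger set on which $N$ is unbounded. This set is a finite union of translated integer cones, so it contains a ray
\[
(N(a),b(a),x(a))=(N^0,b^0,x^0)+a\,(N^1,b^1,x^1),\qquad a\in\Z_{\ge0},
\]
with $N^1>0$. Then $o=(b^0,x^0)$, $\xi=(b^1,x^1)$, $\eta=(b^1,x^1+N^1v)$ and $\theta=\frac12$ form a dent.

We reduce from subset sum with positive numbers $a_1,\dots,a_n$ and target $a_0$. Brick $i$ has variables $\varepsilon_i\in\{0,1\}$, $k_i\in\{0,\dots,N(a_i)\}$ and $y_i\in\Z^q$, with the constraints
\[
y_i=x(a_i)+k_iv+\varepsilon_iu,\qquad y_i\in R_{b(a_i)} .
\]
Its cost is $N(a_i)\varepsilon_i-k_i$. If $\varepsilon_i=0$, the side constraint forces $k_i=0$. So the cost is nonnegative. It is zero exactly at the two feasible choices $(\varepsilon_i,k_i)=(0,0)$ and $(1,N(a_i))$. Add the global constraint $\sum_i(k_i-N^0\varepsilon_i)=N^1a_0$. A solution of cost zero exists if and only if some of the $a_i$ add up to $a_0$.
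\end{proof}

A dent gives a brick whose value is a non-convex function of two integer inputs. We show that such a function contains a reward at a single point, a single forbidden value, or a forbidden interval of ratios. Each of these encodes the clique problem.

\begin{proposition}\label{prop:w1}
If $R$ has a dent, then the $k$-clique problem reduces in polynomial time to $\FB(\{R\})$ with $s\le2k$, $m=0$ and fixed $d,t,\Delta$.
\end{proposition}
\begin{proof}
Take a dent, and rescale $\xi$ and $\eta$ by positive factors so that they are integral and $\xi+\eta$ is a positive multiple of the former $\xi_\theta$. For $(\alpha,\beta)\in\Z_{\ge0}^2$, write $(b(\alpha,\beta),x(\alpha,\beta))=o+\alpha\xi+\beta\eta$, and define
\[
\varphi(\alpha,\beta)=\min\bigl\{\|x'-x(\alpha,\beta)\|_1: x'\in R_{b(\alpha,\beta)}\bigr\}\in\Z_{\ge0}\cup\{\infty\}.
\]
This is a Presburger partial function. Take a common description of its pieces. Multiply $\xi$ and $\eta$ by a multiple of its modulus that exceeds the absolute values of all its constant terms. After this, finitely many rational rays cut the quadrant into open \emph{sectors}, such that on each sector and on each ray without the origin, $\varphi$ is either affine or identically $\infty$. We include both axes and the diagonal among the rays. By the definition of a dent:
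\begin{itemize}
\item $\varphi$ is zero on the positive $\alpha$-axis and bounded on the positive $\beta$-axis;
\item $\varphi(T,T)\ge1$ for all large $T$; and
\item on each side of the diagonal there is a sector where $\varphi$ is finite.
\end{itemize}

Let $\alpha(x_0)$ and $\beta(x_0)$ be forms that are nonnegative on all feasible $x_0$. Then one brick adds the term $\varphi(\alpha(x_0),\beta(x_0))$ to the objective. It has the side constraint $x'\in R_{b(\alpha,\beta)}$ and variables $e\ge\pm(x'-x(\alpha,\beta))$ of unit cost. Since $\varphi=\O(1+\alpha+\beta)$ wherever it is finite, these variables can be given bounds of polynomial length. Let the given graph have vertex set $[N]$.

\medskip\noindent\emph{Case 1: $\varphi$ agrees with an affine function $g$ on a sector, and $\varphi(z)<g(z)$ for some $z\in\Z^2_{\ge0}$.}
Choose an integer vector $\tau$ in this sector, long enough that $z+y\tau$ lies in the sector for all $y\ge1$. The function $\psi(y)=(\varphi-g)(z+y\tau)$ has $\psi(0)<0$ and $\psi(y)=0$ for all integers $y\ge1$. We can add terms of this form to the objective, by moving the part $-g$ into $c_0$ and clearing denominators.

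For $i\in[k]$, take global variables $v_i\in[N]$ and $w_i\in[N^2]$. For all $a\in[N]$, require $y_{ia}:=w_i-2av_i+a^2\ge0$. The choice $a=v_i$ gives $w_i\ge v_i^2$. Hence $y_{ia}=(w_i-v_i^2)+(v_i-a)^2$ is zero exactly when $(v_i,w_i)=(a,a^2)$. For all $i<j$ and all ordered pairs $(a,a')$ of adjacent vertices, add the term $\psi(y_{ia}+y_{ja'})$. For each $i<j$, at most one term is nonzero. So the sum can reach $\binom k2\psi(0)$ if and only if the graph has a $k$-clique.

\medskip
Suppose now that Case~1 does not apply, and let $\varphi$ agree with an affine function $g$ on a sector. Then $g\le\varphi$ everywhere. So $g$ is bounded above on both axes, and both of its slopes are nonpositive. As $g\ge0$ on a sector, $g$ is a nonnegative constant, and $g\le\varphi(1,0)=0$. Thus $\varphi$ is zero on every sector where it is finite. Let $\sigma_-$ and $\sigma_+$ be the sectors of this kind that are closest to the diagonal on its two sides. In the remaining cases we ask for a solution of cost zero. A \emph{non-edge} is an ordered pair of equal or non-adjacent vertices.

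\medskip\noindent\emph{Case 2: both $\sigma_-$ and $\sigma_+$ border the diagonal.}
For a suitable $T=\O(N^2)$ and all $|y|\le N^2$, we have $\varphi(T+y,T-y)=0$ if and only if $y\neq0$. Take global variables $v_1,\dots,v_k\in[N]$. For all $i<j$ and all non-edges $(a,a')$, add this term with $y=(v_i-a)+N(v_j-a')$. Cost zero is possible exactly when $v_1,\dots,v_k$ form a clique.

\medskip\noindent\emph{Case 3: a sector on which $\varphi=\infty$ lies between $\sigma_-$ and $\sigma_+$.}
Choose integer vectors $\tau_\pm\in\sigma_\pm$. For positive integers $y,y'$, put $\chi(y,y')=\varphi(y\tau_-+y'\tau_+)$. There are rationals $0<r<r'$ and an integer $Q\ge2$ such that
\[
\chi(y,y')=\infty\ \text{ if }\ y'/y\in[r,r'],\qquad\chi(y,y')=0\ \text{ if }\ y'/y\notin(r'/Q,\,rQ).
\]
Multiplying $y$ and $y'$ by positive integers scales both intervals by any positive rational factor. For integers $j\le j'$, we can cover $[Q^j,Q^{j'}]$ by $\O(j'-j+1)$ scaled copies of $[r,r']$, each of which meets it. The corresponding terms \emph{forbid} $\log_Q(y'/y)\in[j,j']$. They cost nothing if this logarithm is at most $j-1$ or at least $j'+1$.

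Let $e_a=10(a+2Na^2)$ for $a\in[N]$. For $a\ne a'$, the difference $e_{a'}-e_a$ is nonzero and determines $a'-a$ and $a'^2-a^2$, hence the pair $(a,a')$. Take global variables $y_1,\dots,y_k\in[Q^{e_1},Q^{e_N}]$, and forbid
\begin{align*}
\log_Q(y_i/1)&\in[e_a+1,\ e_{a+1}-1]&&\text{for all $i\in[k]$ and $a<N$},\\
\log_Q(y_j/y_i)&\in[e_{a'}-e_a-2,\ e_{a'}-e_a+2]&&\text{for all $i<j$ and all non-edges $(a,a')$}.
\end{align*}
This takes polynomially many bricks, and all numbers have polynomial length. In a feasible solution, the first family places each $\log_Qy_i$ within distance $1$ of some $e_{a_i}$. The second family then forces $a_1,\dots,a_k$ to form a clique. Conversely, a clique gives the solution $y_i=Q^{e_{a_i}}$. It has cost zero, because distinct differences are at least $10$ apart.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:special}]
The algorithms are Propositions~\ref{prop:xp} and~\ref{prop:fpt}, and decidability is Proposition~\ref{prop:decide}. NP-hardness is Proposition~\ref{prop:np}. The $k$-clique problem is W[1]-hard, and under the ETH it has no $f(k)\cdot N^{o(k)}$ time algorithm~\cite{CHKX}. So the remaining lower bounds follow from Proposition~\ref{prop:w1}.
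\end{proof}

\section{Future Directions}

We have classified 4-block, $n$-fold and 2-stage stochastic integer programs with arbitrary Presburger side constraints by their fixed-parameter tractability, and located the boundary of NP-hardness for the first two. The FPT algorithms of~\cite{JOW,KLL} extend to the languages without dents. The partition into regions from~\cite{LL} extends further, to all languages without jumps.

Three questions remain. First, our exponent in the middle case is $s+m+\O(1)$, while the lower bound only uses $s$. The term $m$ comes from guessing the prices, and it disappears for $s=0$. We do not know whether $n^{s+\O(1)}$ is possible for every language without jumps.

Second, our reductions use an objective function, and those of Proposition~\ref{prop:w1} use large coefficients on the global variables. The algorithms apply unchanged to feasibility problems and to small coefficients, but more languages may be tractable there.

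Third, the constants obtained by transfer are computable, but we have not bounded them explicitly. For concrete languages, such as all-different constraints or followers, it would be useful to know whether the doubly exponential parameter dependence of~\cite{KLL} can be matched.

\end{document}
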